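# A Two-Threshold Approach to the Robust Uncapacitated Lot Sizing Model with Uncertainty Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Romero Morales introduced two robust $n$-period lot sizing models, ULSUR and ULSUB, governed by a budget $\Gamma$, a minimum number $\Theta$ of deviating periods and a minimum deviation $\beta$. Their main result states that both models are polynomially solvable. We give a short proof of this for every fixed $\beta\in(0,1)$, using a threshold inequality and shortest paths. The running time is $\mathcal O(n^6)$, independently of $\beta$, for the ULSUR model under their standing assumption $\Theta>\lfloor\Gamma\rfloor$, and for the ULSUB model when $\Gamma$ is an integer or $2\beta\le 1+\Gamma-\lfloor\Gamma\rfloor$. In all other cases it is $n^{\mathcal O(1/(1-\beta))}$. Some restriction is necessary unless P = NP, since the ULSUB model is NP-hard when $\beta$ is part of the input. We do not obtain the running times $\mathcal O(\Gamma\Theta n^2)$ and $\mathcal O(\Gamma^2n^2)$ that they state, and we show that the recursion behind those bounds is incorrect.

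*Keywords:* inventory, lot sizing, robust optimization, uncertainty budget, computational complexity

## 1. Introduction

A production plan often has to be chosen before demand is known. Robust optimization judges the plan by its worst scenario, and the uncertainty budget of Bertsimas and Sim [2] limits how extreme that scenario can be. Li and Romero Morales [5] apply this idea to the uncapacitated lot sizing model of Wagner and Whitin [10]. In their model with Uncertainty Range (ULSUR), at least $\Theta$ periods deviate from the nominal demand, each by a scaled amount between $\beta$ and $1$, and these amounts add up to at most $\Gamma$. Their model with Uncertainty Budget (ULSUB) is the case $\Theta=0$.

The main result of [5] is that both models can be solved in polynomial time. The argument uses seven lemmas to classify and count the deviations in a worst scenario, followed by a dynamic program that carries three counters.

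In this paper we use two thresholds instead. A scenario splits into a compulsory part and an optional part, and each part is priced by one threshold. Once the thresholds are fixed, the cost is additive over the periods, and a shortest path gives the plan. No result of [5] is used.

Thresholds are a known tool. Punnen and Aneja [9] use them for $k$-sum objectives and Bertsimas and Sim [1] for budgeted uncertainty, and inequality (2) below is the one in Ogryczak and Tamir [6]. Several thresholds are enumerated by Poss [7] for knapsack uncertainty, and by Puerto et al. [8] for convex ordered median objectives. The last of these is closest to our treatment of the ULSUR model, whose worst-case cost turns out to be of that type. What we add is the splitting of scenarios, and the treatment of fractional budgets in the ULSUB model, where two different numbers of deviating periods compete. The extra node label in Theorem 4.2 and the use of Partition in Proposition 5.1 follow standard patterns for problems with two scenarios, see Kouvelis and Yu [4].

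Our result differs from the statement in [5] in two respects. First, for some ULSUB instances our exponent depends on $\beta$. We prove that polynomial solvability without any restriction would imply P = NP. Second, our running times fall short of the stated $\mathcal O(\Gamma\Theta n^2)$ for the ULSUR model and $\mathcal O(\Gamma^2n^2)$ for the ULSUB model. Those are the running times of a recursion that can return a wrong value. The second bound cannot hold in general unless P = NP. We leave open whether another algorithm attains the first when $\Theta>\lfloor\Gamma\rfloor$.

Section 2 states the models, Section 3 derives the threshold formula, and Section 4 completes the proof. Section 5, on which the proof does not depend, contains the counterexample and the hardness result. Section 6 concludes.

## 2. Formulations

Period $i\in\{1,\dots,n\}$ has a setup cost $f_i\ge0$, a unit production cost $p_i>0$, a unit holding cost $h_i\ge 0$, a nominal demand $\tilde d_i\ge0$ and a maximum deviation $\hat d_i\ge0$. The set of scenarios is

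$$
\mathcal U=\Big\{(\mathbf z,\mathbf w):\ \mathbf z\in\{0,1\}^n,\ \ \beta\mathbf z\le\mathbf w\le\mathbf z,\ \ \sum_i z_i\ge\Theta,\ \ \sum_i w_i\le\Gamma\Big\}.
$$

The setups $\mathbf y\in\{0,1\}^n$ are chosen before the scenario, and production and inventory after it:

$$
\min_{\mathbf y}\ \max_{(\mathbf z,\mathbf w)\in\mathcal U}\ \min_{\mathbf x,\mathbf I\ge \mathbf 0}\ \sum_{i=1}^n(f_iy_i+p_ix_i+h_iI_i), \tag{1}
$$

subject to $I_0=0$, $I_{i-1}+x_i=I_i+\tilde d_i+w_i\hat d_i$, and $x_i=0$ whenever $y_i=0$.

This is the ULSUR model, which [5] studies under the assumption $\Theta>\lfloor\Gamma\rfloor$. Setting $\Theta=0$ gives the ULSUB model. (The vector $\mathbf z$ is binary in both, as in the text and lemmas of [5], although the displayed ULSUB formulation there omits that line.)

We take $0<\beta<1$, $\Theta\in\{0,\dots,n\}$ and $\beta\Theta\le\Gamma\le n$, so that $\mathcal U\neq\emptyset$. We also assume $\Gamma\ge\beta$, since otherwise no period can deviate and the model is deterministic. Running times count arithmetic operations and comparisons.

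Let $\alpha_{ki}=p_k+h_k+\dots+h_{i-1}$ be the unit cost of serving period $i$ from period $k\le i$. A *plan* $P$ is a partition of the horizon into intervals $[k,t]$, each served from its first period. The nominal cost of an interval is
$$\nu_{kt}=f_k+\sum_{i=k}^t\alpha_{ki}\tilde d_i,$$
except that an interval on which $\tilde d$ and $\hat d$ both vanish has no setup and $\nu_{kt}=0$. Let $N(P)$ be the total nominal cost, and let $\mathbf a(P)$ be the vector with $a_i=\alpha_{ki}\hat d_i$ for $i\in[k,t]$. The worst-case cost of $P$ is then $N(P)+R(\mathbf a(P))$, where

$$
R(\mathbf a)=\max_{(\mathbf z,\mathbf w)\in\mathcal U}\mathbf a\cdot\mathbf w .
$$

**Lemma 2.1.** *The optimal value of (1) is $\min_P\{N(P)+R(\mathbf a(P))\}$, and the setups of a minimizing plan are optimal.*

*Proof.* A plan is feasible in every scenario, so the objective value of its setups is at most $N(P)+R(\mathbf a(P))$.

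Conversely, let $\mathbf y$ be feasible in every scenario. Each period deviates in some scenario, so $\tilde d$ and $\hat d$ vanish before the first setup. From then on, it is optimal in every scenario to serve period $i$ from the setup $k\le i$ with the least $\alpha_{ki}$, breaking ties by the earliest. Since $\alpha_{ki}-\alpha_{k'i}$ does not depend on $i$, period $i+1$ is served either from itself or from the same setup as period $i$. This rule therefore defines a plan that uses only setups of $\mathbf y$ and costs no more than $\mathbf y$ in any scenario. □

## 3. Properties

Let $\mathbf a\ge\mathbf 0$ have entries $a_{(1)}\ge\dots\ge a_{(n)}$. For real $\kappa\in[0,n]$ and $\lambda\ge0$, define

$$
T_\kappa(\mathbf a)=\max\Big\{\mathbf a\cdot\mathbf v:\mathbf v\in[0,1]^n,\ \sum_iv_i\le\kappa\Big\},\qquad E_\lambda(\mathbf a)=\sum_i(a_i-\lambda)^+ .
$$

Then

$$
T_\kappa(\mathbf a)\le\kappa\lambda+E_\lambda(\mathbf a),\quad\text{with equality if }\lambda=a_{(j)}\text{ and }j-1\le\kappa\le j. \tag{2}
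$$

To see this, add the inequalities $a_iv_i\le\lambda v_i+(a_i-\lambda)^+$. For $\lambda=a_{(j)}$ they are all tight at the greedy vector $\mathbf v$, which is $1$ on the $j-1$ largest entries, $\kappa-j+1$ on the next, and $0$ elsewhere.

Now split a scenario as $\mathbf w=\beta\mathbf z+(1-\beta)\mathbf v$ with $\mathbf 0\le\mathbf v\le\mathbf z$. With $s=\sum_iz_i$, the remaining constraints of $\mathcal U$ become

$$
s\in S=\{s\in\mathbb Z:\Theta\le s\le n,\ \beta s\le\Gamma\},\qquad \sum_iv_i\le\kappa_s=\min\Big\{s,\frac{\Gamma-\beta s}{1-\beta}\Big\}.
$$

For given $s$, the greedy choices of $\mathbf z$ and $\mathbf v$ satisfy $\mathbf v\le\mathbf z$, because $\kappa_s\le s$. Hence

$$
R(\mathbf a)=\max_{s\in S}R_s(\mathbf a),\qquad R_s(\mathbf a)=\beta\,T_s(\mathbf a)+(1-\beta)\,T_{\kappa_s}(\mathbf a). \tag{3}
$$

Applying (2) to the two terms, with thresholds $\mu\ge 0$ and $\lambda\ge 0$, gives

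$$
R_s(\mathbf a)\le\varphi_s(\lambda,\mu)+G_{\lambda\mu}(\mathbf a), \tag{4}
$$

where $\varphi_s(\lambda,\mu)=\beta s\mu+(1-\beta)\kappa_s\lambda$ and $G_{\lambda\mu}=\beta E_\mu+(1-\beta)E_\lambda$. The first term does not depend on the plan, and the second is a sum over the periods. Put $\psi(\lambda,\mu)=\max_{s\in S}\varphi_s(\lambda,\mu)$.

Write $m=\lfloor\Gamma\rfloor$. We call an instance *exceptional* if

$$
\Theta\le m<\Gamma,\qquad \beta(m+1)\le\Gamma\qquad\text{and}\qquad 2\beta>1+\Gamma-m .
$$

In particular, an instance is not exceptional if $\Theta>\lfloor\Gamma\rfloor$, if $\Gamma$ is an integer, or if $\beta\le1/2$.

**Lemma 3.1.** *For all $\mathbf a\ge\mathbf 0$ and $\lambda,\mu\ge0$,*
$$R(\mathbf a)\le\psi(\lambda,\mu)+G_{\lambda\mu}(\mathbf a).$$
*If the instance is not exceptional, equality holds for some entries $\lambda,\mu$ of $\mathbf a$.*

*Proof.* The inequality follows from (3) and (4). For equality, it suffices to make (4) tight at some $s$ that maximizes $\varphi_s$.

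Let $u$ be the largest element of $S$ not exceeding $\max\{\Theta,\lceil\Gamma\rceil\}$. Then $u\ge1$, since $\Gamma\ge\beta$. Choose

$$
\mu=a_{(u)},\qquad\lambda=a_{(j)},\qquad\text{where } j=\min\{u,\lfloor\kappa_u\rfloor+1\}. \tag{5}
$$

By (2), inequality (4) is tight at $s=u$. Moreover $\lambda\ge\mu$, so

$$
\varphi_s(\lambda,\mu)=\begin{cases}s\,(\beta\mu+(1-\beta)\lambda)&\text{if } s\le\Gamma,\\ \Gamma\lambda-\beta s(\lambda-\mu)&\text{if } s\ge\Gamma\end{cases} \tag{6}
$$

is nondecreasing in $s$ up to $\Gamma$ and nonincreasing afterwards. Its maximum over $S$ is therefore attained at $u$, unless $\Theta\le m<\Gamma$ and $u=m+1$, in which case it may be attained at $m$ instead.

In that case, as the instance is not exceptional, we have $2\beta\le1+\Gamma-m$, which is equivalent to $\kappa_{m+1}\ge m-1$. Thus $j\in\{m,m+1\}$. Since $\kappa_m=m$, it follows from (2) that (4) is tight at $s=m$ as well. □

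## 4. The solution approach

For every plan, the entries of $\mathbf a(P)$ belong to the set
$$A=\{\alpha_{ki}\hat d_i:1\le k\le i\le n\},$$
which has $\mathcal O(n^2)$ elements.

**Theorem 4.1.** *Every non-exceptional instance, and in particular every ULSUR instance with $\Theta>\lfloor\Gamma\rfloor$, can be solved in $\mathcal O(n^6)$ time. For the ULSUB model, $\mathcal O(n^4)$ time suffices if $\Gamma$ is an integer or $\Gamma-\lfloor\Gamma\rfloor\ge\beta$.*

*Proof.* By Lemmas 2.1 and 3.1, and after exchanging two minima, the optimal value is

$$
\min_{\lambda,\mu\in A}\Big[\psi(\lambda,\mu)+\min_P\big\{N(P)+G_{\lambda\mu}(\mathbf a(P))\big\}\Big].
$$

A plan attaining this value is optimal, by the inequality in Lemma 3.1. The inner minimum is the length of a shortest path from node $1$ to node $n+1$, where the arc $(k,t+1)$, for $k\le t$, has length

$$
\nu_{kt}+\sum_{i=k}^t\Big[\beta(\alpha_{ki}\hat d_i-\mu)^++(1-\beta)(\alpha_{ki}\hat d_i-\lambda)^+\Big].
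$$

Running sums give all arc lengths in $\mathcal O(n^2)$ time. The network is acyclic, so the path also takes $\mathcal O(n^2)$ time, while $\psi(\lambda,\mu)$ takes $\mathcal O(n)$. There are $\mathcal O(n^4)$ pairs $(\lambda,\mu)$.

In the two ULSUB cases named, the instance is not exceptional and $\kappa_u\ge u-1$. Then $j=u$ in (5), so only the $\mathcal O(n^2)$ pairs with $\lambda=\mu$ are needed. □

For exceptional instances the same network works with one extra label on each node.

**Theorem 4.2.** *Every exceptional instance can be solved in $n^{\mathcal O(1/(1-\beta))}$ time. Hence, for every fixed $\beta\in(0,1)$, both models can be solved in polynomial time for all $\Gamma$ and $\Theta$.*

*Proof.* Here $m,m+1\in S$ and $u=m+1$. For $\lambda\ge\mu\ge0$, put $D=E_\mu(\mathbf a)-E_\lambda(\mathbf a)$. Then

$$
R(\mathbf a)\le G_{\lambda\mu}(\mathbf a)+\max\big\{\varphi_{m+1}(\lambda,\mu),\ m\mu+(1-\beta)D\big\}. \tag{7}
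$$

Indeed, for $s\ge m+1$ the first term of the maximum bounds $R_s-G_{\lambda\mu}$, by (4) and (6). For $s\le m$, (2) gives
$$R_s=T_s\le T_m\le m\mu+E_\mu=G_{\lambda\mu}+m\mu+(1-\beta)D.$$
With the thresholds (5), these two bounds are attained at $s=m+1$ and at $s=m$ respectively, so (7) is an equality.

Period $i$ contributes $0$ to $D$ if $a_i\le\mu$, contributes $\lambda-\mu$ if $a_i\ge\lambda$, and contributes $a_i-\mu$ otherwise. With the thresholds (5), the last case occurs at most $m-j$ times, and

$$
m-j<m-\kappa_{m+1}=\frac{\beta-(\Gamma-m)}{1-\beta}<\frac1{1-\beta}.
$$

Every partial sum of $D$ then lies in the set $\mathcal D_{\lambda\mu}$ of numbers formed by adding at most $n$ copies of $\lambda-\mu$ and at most $1/(1-\beta)$ terms $b-\mu$ with $b\in A$. This set has $n^{\mathcal O(1/(1-\beta))}$ elements.

For each pair $\lambda\ge\mu$ in $A$, replace node $k$ of the network by nodes $(k,\delta)$ with $\delta\in\mathcal D_{\lambda\mu}$. Start at $(1,0)$, and let each arc keep its length and add its interval's contribution to $\delta$. At $(n+1,\delta)$, charge the maximum in (7) with $D=\delta$. By (7), the length of every path is at least the worst-case cost of its plan. An optimal plan appears, with equality, in the network for its own thresholds (5). The shortest path over all pairs therefore solves the instance. □

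## 5. Limits of the result

### 5.1. The recursion of Li and Romero Morales

Take $n=3$, $\Gamma=\beta=1/2$, and either $\Theta=1$ or $\Theta=0$, with

$$
\mathbf f=(0,14,0),\qquad\mathbf p=(4,1,1),\qquad\mathbf h=\mathbf 0,\qquad\tilde{\mathbf d}=\hat{\mathbf d}=(1,4,8).
$$

In a worst scenario one period deviates, by $1/2$. The setups in periods 1 and 3 are free, so only $y_2$ matters. The worst-case cost is $28+8=36$ if $y_2=0$, and $30+4=34$ if $y_2=1$. The optimal value is $34$.

For the first $t$ periods with $b\in\{0,1\}$ deviations, the recursion in [5, Section 4] reads

$$
V(t,b)=\min_{k\le t}\ \max_{0\le\Delta\le b}\big\{V(k-1,b-\Delta)+\text{cost of }[k,t]\text{ with }\Delta\text{ deviations}\big\}.
$$

It gives $V(2,0)=\min\{20,22\}=20$ and $V(2,1)=\min\{28,24\}=24$. Taking $k=3$, we obtain
$$V(3,1)\le\max\{24+8,\ 20+12\}=32<34.$$
The value $20$ requires $y_2=0$, whereas $24$ requires $y_2=1$. The recursion thus lets the setups depend on the scenario, which (1) forbids.

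### 5.2. The dependence on $\beta$

On exceptional instances, [5, Lemma 4.2, Case (2)(b)] prescribes a deviation $1+\Gamma-m-\beta$, which is below the minimum $\beta$. These instances are in fact hard.

**Proposition 5.1.** *The ULSUB model is NP-hard when $\beta$ is part of the input and $\Gamma$ may be fractional.*

*Proof.* We reduce from Partition, which is NP-complete [3]: given positive integers $b_1,\dots,b_m$ with sum $2B$, decide whether some subset has sum $B$. Let

$$
n=2m+1,\qquad\beta=\frac{m+1}{m+2},\qquad\Gamma=\beta(m+1)=m+\frac1{m+2}.
$$

For $j=1,\dots,m$, the data are as follows.

| Period | $\tilde d=\hat d$ | $f$ | $p$ | $h$ |
|---|---|---|---|---|
| $2j-1$ | $0$ | $0$ | $B+b_j$ | $0$ |
| $2j$ | $1$ | $(3+\beta)b_j/2$ | $B$ | $2B$ |
| $n$ | $1$ | $0$ | $B$ | $0$ |

We may assume that all free setups are made. The least unit cost of serving period $2j$ is then $B$ if $y_{2j}=1$, and $B+b_j$ otherwise. For period $n$ it is $B$. Put $e=\sum_{j:\,y_{2j}=0}b_j-B$. The setups cost $(3+\beta)(B-e)/2$, and the nominal demand costs $(m+2)B+e$.

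Since $S=\{0,\dots,m+1\}$ and $\kappa_{m+1}=0$, formula (3) gives

$$
R=\max\{T_m,\ \beta T_{m+1}\}=(m+1)B+\max\{e,\beta e\}.
$$

Adding the three terms, the worst-case cost is

$$
\frac{(3+\beta)B}{2}+(2m+3)B+\frac{1-\beta}{2}\,|e|.
$$

The optimal value therefore reveals whether $e=0$ is attainable, that is, whether the Partition instance has a solution. □

## 6. Conclusion

Two thresholds reduce the ULSUR model with $\Theta>\lfloor\Gamma\rfloor$, and every non-exceptional instance of the ULSUB model, to $\mathcal O(n^4)$ shortest path problems. One additional label handles the exceptional instances in polynomial time for each fixed $\beta$, and these instances are NP-hard when $\beta$ is part of the input. It remains open how far the $\mathcal O(n^6)$ bound can be lowered, and in particular whether $\mathcal O(\Gamma\Theta n^2)$ is attainable when $\Theta>\lfloor\Gamma\rfloor$.
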